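\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\reals{\mathbb{R}}
\def\cM{\mathcal{M}}
\def\E{\mathbb{E}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Stable Takens' Embeddings for\\Nonlinear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takens' theorem states that $2d+1$ delayed readings of a generic scalar sensor determine the state of a system on a $d$-dimensional attractor. Yap and Rozell bounded how much this reconstruction distorts distances when the system and the sensor are linear. Their bound needs at least of order $d^2$ delays, and in general it levels off at a nonzero plateau. The known nonlinear extensions assume a rank condition on the trajectories. We prove stable embedding theorems for every smooth flow with no equilibrium on its attractor, without such a condition. First, on an invariant manifold and for short sampling intervals, $2d+1$ delays of a suitable nonlinear sensor preserve all geodesic distances and all short Euclidean distances to any prescribed accuracy. For these distances there is no plateau. Second, a random perturbation of any smooth sensor gives a stable embedding for all pairs of points, with non-asymptotic bounds that do not involve the ambient dimension. An example shows that the resulting distortion is optimal up to a logarithm, and that long Euclidean distances cannot in general be nearly preserved by any delay coordinate map.
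\end{abstract}

\section{Introduction}

An experimenter studying a dynamical system can seldom record its full state $x(t)\in\reals^N$. Often the only data is a scalar series $s(t)=h(x(t))$ produced by an observation function $h$. The usual substitute for the state is the \emph{delay coordinate map}
\begin{equation}
F(x(t))=[\,s(t)\;\; s(t-T_s)\;\cdots\; s(t-(M-1)T_s)\,]^T, \label{eq:dcm}
\end{equation}
which has $M$ delays and sampling interval $T_s$. When the state lies on an attractor $\cM$ of dimension $d$ and $M>2d$, this map is generically one-to-one on $\cM$~\cite{takens,syc}.

Injectivity gives no protection against noise, because distant states may have nearly equal images. Yap and Rozell~\cite{yr} therefore asked when $F$ is a \emph{stable embedding}, meaning that
\begin{equation}
C(1-\delta)\le\frac{\|F(x)-F(y)\|^2}{\|x-y\|^2}\le C(1+\delta) \label{eq:stable}
\end{equation}
for distinct $x,y\in\cM$. For linear systems with $d$ oscillating modes and linear $h$, they obtained $\delta=\delta_0+O(d\nu/M)$. Here $\nu$ is an inverse frequency gap, which is always at least $2d/\pi$, and $\delta_0$ is a plateau that further delays do not lower. They left nonlinear systems as an open problem. Later results on that problem~\cite{yewr,eywr} are conditional on a lower bound for the stable rank of a family of trajectory matrices.

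This paper treats all smooth flows with no equilibrium on $\cM$ and makes three contributions.
\begin{enumerate}
\item If $\cM$ is a $d$-manifold, then for every $\delta>0$ and all small $T_s$, some observation function gives an embedding with $M=2d+1$ that satisfies \eqref{eq:stable} for all nearby pairs. It therefore preserves the geodesic distance between every pair (Theorem~\ref{thm:iso}). The number of delays depends on neither $\delta$ nor the dynamics.
\item A Gaussian perturbation of any smooth observation function satisfies \eqref{eq:stable} for all pairs, with a bound given by the dimension, size and speed of the attractor. The Gaussian function alone is nearly isometric below an explicit scale (Theorem~\ref{thm:stable} and Corollary~\ref{cor:short}).
\item In the worst case this bound and this scale are optimal up to a logarithm, among all observation functions, sampling intervals and numbers of delays (Theorem~\ref{thm:lower}).
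\end{enumerate}
In the setting of~\cite{yr} with generic frequencies, \eqref{eq:stable} for nearby pairs is equivalent to \eqref{eq:stable} for all pairs. The two properties separate once $h$ is nonlinear. Our results show that the plateau can be removed from the first, and they determine its worst-case size in the second up to a logarithm.

\section{Background and Related Work}

This section fixes notation, states the two theorems that we build on, and reviews the literature.

\subsection{Nonlinear Systems and Delay Coordinate Maps}

Consider $\dot x=\Psi(x)$, where $\Psi:\reals^N\to\reals^N$ is smooth with $\|D\Psi\|\le L$ and $\|D^2\Psi\|\le L'$. Norms are Euclidean norms or the induced operator norms. The flow is denoted by $\phi_t$. By an \emph{attractor} we mean any compact set $\cM$ with $\phi_t(\cM)=\cM$ for all $t$. Since only the motion on $\cM$ matters, finite $L$ and $L'$ can always be arranged by cutting off $\Psi$ far away. We write
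\[
x_k=\phi_{-kT_s}(x),\qquad F(x)=F_h(x)=\big(h(x_0),\dots,h(x_{M-1})\big)^T,
\]
and we set
\[
R=\operatorname{diam}\cM,\qquad v=\min_{x\in\cM}\|\Psi(x)\|,\qquad \Gamma=LR/v .
\]
The attractor contains no equilibrium exactly when $v>0$. The time average of $\Psi$ along a bounded orbit tends to zero, so $v\le LR$ and $\Gamma\ge1$.

For the quantitative results we measure dimension by covering numbers.

\begin{definition}
Let $n\ge1$ and $B\ge3$. The attractor has \textbf{complexity $(n,B)$} if, for all $0<\eta\le1$, each of the sets
\[
R^{-1}\cM\qquad\text{and}\qquad\{(x-y)/\|x-y\|:\ x,y\in\cM,\ x\ne y\}
\]
can be covered by at most $(B/\eta)^n$ balls of radius $\eta$.
\end{definition}

A subset of an $n$-dimensional subspace has complexity $(n,3)$. A subset of a smooth compact $d$-manifold has complexity $(2d,B)$ for some $B$, because the chord direction extends smoothly to the compact $2d$-manifold obtained by blowing up the diagonal. Fractal attractors are allowed in both cases.

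\subsection{Attractor Embeddings}

We use Takens' theorem in the following special case.

\begin{thm}[Takens' Embedding Theorem~\cite{takens,syc}]\label{thm:takens}
Let $\cM$ be a smooth compact $d$-manifold with no equilibrium and no periodic orbit of period at most $2MT_s$, and let $M>2d$. Every smooth $h$ has smooth perturbations, arbitrarily small in $C^1(\cM)$, for which $F$ is one-to-one on $\cM$.
\end{thm}

\begin{definition}
The map $F$ is a \textbf{stable embedding with conditioning $\delta<1$} if, for some $C>0$, \eqref{eq:stable} holds for all distinct $x,y\in\cM$. It is such an embedding \textbf{at scale $r$} if it is one-to-one on $\cM$ and \eqref{eq:stable} holds whenever $0<\|x-y\|\le r$. Its \textbf{distortion} $\chi(F)$ is the supremum of $\|F(x)-F(y)\|/\|x-y\|$ over distinct pairs, divided by the infimum.
\end{definition}

The best conditioning over all pairs is $(\chi^2-1)/(\chi^2+1)$. A stable embedding at any positive scale multiplies the length of each curve in $\cM$ by a factor between $\sqrt{C(1-\delta)}$ and $\sqrt{C(1+\delta)}$. On a connected manifold it therefore satisfies \eqref{eq:stable} for all pairs when distances are measured along $\cM$ and $F(\cM)$.

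A linear system is of \emph{class $\mathcal A(d)$} if its eigenvalues are simple, $2d$ of them are $\pm j\theta_1,\dots,\pm j\theta_d$ with $\theta_i>0$, and the others have negative real part. Let the columns of $V$ be the unit eigenvectors $v_i,v_i^*$ of the imaginary eigenvalues, and let $A_1\le A_2$ be the extreme eigenvalues of $V^HV$. For $h\in\reals^N$, let $\kappa_1\le\kappa_2$ be the extreme values of $|v_i^Hh|/\|h\|$. Let $2/\nu$ be the least distance between two of the $2d$ points $e^{\pm j\theta_iT_s}$.

\begin{thm}[Yap and Rozell~\cite{yr}]\label{thm:yr}
For a system of class $\mathcal A(d)$ and a linear observation function, suppose that $\kappa_1>0$, $\nu<\infty$ and $M>(2d-1)\nu A_2\kappa_2^2/(A_1\kappa_1^2)$. Then $F$ is a stable embedding of each steady-state orbit, with
\[
\delta=\delta_0+(1+\delta_0)\frac{(2d-1)\nu}{M},\qquad
\delta_0=\frac{A_2\kappa_2^2-A_1\kappa_1^2}{A_2\kappa_2^2+A_1\kappa_1^2}.
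\]
\end{thm}

Suppose that the $\theta_i$ are rationally independent and that every mode is excited. The orbit closure is then a $d$-torus, and each real vector in the span of $V$ is tangent to it at some point. A linear $F$ consequently has the same conditioning at every scale. Restricting to nearby pairs would thus gain nothing in Theorem~\ref{thm:yr}.

\subsection{Related Work}

In the linear setting, Vandermonde estimates of large sieve type~\cite{mv,moitra} replace the factor $2d-1$ in Theorem~\ref{thm:yr} by a constant, but they remove neither $\nu$ nor the plateau. Ng and Kutz~\cite{nk} extend the theorem to unevenly spaced delays, subject to a rank conjecture, and arrive at the same limiting bounds.

The closest nonlinear work is that of Eftekhari, Yap, Wakin and Rozell~\cite{eywr}, which develops~\cite{yewr}. They draw $h$ at random from a finite-dimensional family. They then prove stability on the assumption that the stable rank of the differences of trajectory matrices is large compared with the dimension. The strategy of combining a random observation function, a stable rank and a covering argument is theirs, and we follow it in Theorem~\ref{thm:stable}. Our additions are a proof that the rank can be made large for every flow without equilibria, the treatment of an arbitrary base sensor, and the lower bounds. In another direction, \'Spiewak~\cite{spiewak} proves pointwise bi-Lipschitz bounds at almost every point for prevalent observation functions. The saturating distance that we use below is the Gaussian kernel distance. Chen and Phillips~\cite{cp} embed it with small relative error using independent random features, whereas a delay map has only one function available.

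The proof of Theorem~\ref{thm:iso} adapts the spirals in Nash's $C^1$ embedding theorem~\cite{nash}. Nash may alter each coordinate of a map separately. Here all coordinates must remain time shifts of one function, and this is the main difficulty. We also use Kato's adiabatic transport~\cite{kato}, localization at a square-root scale in the manner of Donaldson~\cite{donaldson}, and the Lov\'asz Local Lemma, which Naor and Neiman~\cite{nn} applied to metric embeddings. The lower bound uses the Borsuk--Ulam theorem as in the theory of widths~\cite{pinkus}. We know of no earlier nearly isometric version of Takens' theorem for general flows.

\section{Stable Embeddings for Nonlinear Dynamical Systems}

We begin with a result that uses only the number of delays in Takens' theorem. We then allow more delays and obtain non-asymptotic bounds for all pairs of points.

\subsection{Nearly Isometric Takens' Embeddings}

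\begin{thm}[Nearly Isometric Takens' Embedding]\label{thm:iso}
Let the attractor $\cM$ be a smooth compact $d$-manifold without boundary that contains no equilibrium. Fix $M\ge2d+1$ and $0<\delta<1$. There is $T_0>0$ with the following property. For every $T_s\in(0,T_0)$, every smooth $h_0$ and every $\zeta>0$, there is a smooth $h$ with $\sup_{\cM}|h-h_0|<\zeta$ whose delay coordinate map is a stable embedding with conditioning $\delta$ at some scale $r>0$.
\end{thm}

\emph{Proof: See Appendix~\ref{sec:pf_iso}.}

The dynamics enter only through $T_0$, $r$ and the choice of $h$, and they may be chaotic. For the invariant torus of a system of class $\mathcal A(d)$, the theorem gives arbitrarily good local conditioning with $2d+1$ delays, whatever the frequency gaps and the value of $A_2/A_1$. The correction $h-h_0$ has small amplitude but oscillates rapidly, and we obtain no useful lower bound on $r$. A guarantee against noise of a given size needs an explicit scale, which is the subject of the next theorem.

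\subsection{Stable Takens' Embeddings}

Fix a length $0<\ell\le R$. Let $g$ be the centered Gaussian field on $\reals^N$ with covariance
\[
\E\, g(x)g(y)=\ell^2\exp\big(-\|x-y\|^2/2\ell^2\big).
\]
Its sample functions are smooth, and its derivatives in unit directions are standard normal. The standard deviation of $g(x)-g(y)$ is $\varrho_\ell(\|x-y\|)$, where
\[
\varrho_\ell(r)^2=2\ell^2\big(1-e^{-r^2/2\ell^2}\big).
\]
The function $\varrho_\ell(r)$ increases, $\varrho_\ell(r)/r$ decreases, and
\begin{equation}
0.88\min\{r,\ell\}\le\varrho_\ell(r)\le\min\{r,\sqrt2\,\ell\},\qquad
\varrho_\ell(r)^2\ge r^2\Big(1-\frac{r^2}{4\ell^2}\Big). \label{eq:rho}
\end{equation}
Thus $\varrho_\ell$ is close to the Euclidean distance well below $\ell$ and saturates above it.

Three quantities describe the flow over the observation window. First, let $a_1\le1\le a_2$ be the infimum and supremum of $\|x_k-y_k\|^2/\|x-y\|^2$ over distinct $x,y\in\cM$ and $0\le k<M$. Second, let
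\[
\mu=\max_{x\in\cM}\ \max_{0\le k<M}\ \sum_{l=0}^{M-1}\exp\big(-\|x_k-x_l\|^2/8\ell^2\big).
\]
This counts how many samples of an orbit fall in the same place at resolution $\ell$, and it takes over the role of $\nu$. Third, let $K\ge a_1^{-1/2}$ be such that $\|D\phi_{-kT_s}\|\le K$ and $\|D^2\phi_{-kT_s}\|\le K/R$ on the convex hull of $\cM$ for $0\le k<M$.

\begin{thm}[Stable Nonlinear Takens' Embedding]\label{thm:stable}
There is an absolute constant $c$ with the following property. Let $\cM$ have complexity $(n,B)$. Let $h_0$ be smooth with $\|Dh_0\|\le H$ and $\|D^2h_0\|\le H/R$, and put $h=h_0+g$. Let $0<\epsilon<1$ and suppose that
\begin{equation}
M\ge \frac{c}{\epsilon^2}\,\frac{a_2}{a_1}\,\mu\, n\,\log\frac{BK(1+H)MR}{\ell}. \label{eq:M}
\end{equation}
Then, with probability at least $1-3\exp(-\epsilon^2a_1M/(c\,a_2\mu))$, all $x,y\in\cM$ satisfy
\begin{equation}
(1-\epsilon)\big(\Delta_0^2+a_1M\varrho^2\big)\le\|F_h(x)-F_h(y)\|^2\le(1+\epsilon)\big(\Delta_0^2+a_2M\varrho^2\big), \label{eq:main}
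\end{equation}
where $\Delta_0=\|F_{h_0}(x)-F_{h_0}(y)\|$ and $\varrho=\varrho_\ell(\|x-y\|)$.
\end{thm}

\emph{Proof: See Appendix~\ref{sec:pf_stable}.}

The term $\Delta_0^2$ is the quantity that Theorem~\ref{thm:yr} estimates in the linear case. The perturbed sensor keeps the separation that $h_0$ provides and gains a second term, which requires no observability condition on $h_0$.

Condition \eqref{eq:M} can be met for every flow without equilibria. A short window brings $a_1$ and $a_2$ close to one, and a short correlation length keeps $\mu$ bounded.

\begin{cor}\label{cor:short}
There is an absolute constant $c'$ with the following property. Let $\cM$ and $h_0$ be as in Theorem~\ref{thm:stable}, and suppose that $v>0$. Put $K_0=2+L'R/L$. For $0<\delta\le1/2$, choose
\[
M\ge \frac{c'n}{\delta^2}\log\frac{BK_0(1+H)n\Gamma}{\delta},\qquad
T_s=\frac{\delta}{8LM},\qquad \ell=\frac{\delta v}{16LM}.
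\]
With probability at least $1-3e^{-\delta^2M/c'}$, the map $F=F_{h_0+g}$ has the following properties.
\begin{itemize}
\item[(a)] It is a stable embedding of $\cM$ for all pairs, with $\chi(F)\le32(1+H)M\Gamma/\delta$.
\item[(b)] If $h_0=0$, then with $C=M$ all distinct $x,y\in\cM$ satisfy
\begin{equation}
C(1-\delta)\le\frac{\|F(x)-F(y)\|^2}{\varrho_\ell(\|x-y\|)^2}\le C(1+\delta). \label{eq:kernel}
\end{equation}
\end{itemize}
\end{cor}

\emph{Proof: See Appendix~\ref{sec:pf_cor}.}

For $\delta<1/2$, part (b) and \eqref{eq:rho} give conditioning $2\delta$ at scale $2\sqrt\delta\,\ell$. They also show that states more than $\ell$ apart have images at least $0.88\,\ell\sqrt{C(1-\delta)}$ apart. The law of the sensor depends on the system only through the number $\ell$, and $N$ appears in none of the bounds.

\section{Examples and Limits}

We now examine how tight the bounds are, what they give for linear systems, and why the hypotheses are present.

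\subsection{Bounds on the embedding quality}

For $\delta=1/2$ and bounded $B$, $K_0$ and $H$, Corollary~\ref{cor:short} provides
\[
M=O\big(n\log(2n\Gamma)\big),\qquad \chi(F)=O\big(n\Gamma\log(2n\Gamma)\big),\qquad
\ell\gtrsim\frac{v}{Ln\log(2n\Gamma)}.
\]
The next theorem shows that the last two bounds are tight up to the logarithm. It also shows that the first has the best possible order for \eqref{eq:kernel}.

\begin{thm}\label{thm:lower}
For every integer $n\ge4$ and every $\Gamma\ge5$, there is a system with $L=v=1$ and $L'=0$ that has an invariant manifold of diameter $\Gamma$ and complexity $(n,3)$ with the following properties. For every smooth $h$, every $T_s$ and every $M$,
\[
\chi(F)\ge n\Gamma/12 .
\]
Moreover, if \eqref{eq:kernel} holds for some $C>0$ and $\delta\le1/2$, then $\ell\le20/n$ and $M\ge(n-3)\log_7(n\Gamma/48)$.
\end{thm}

\emph{Proof: See Appendix~\ref{sec:pf_lower}.}

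In particular, Theorem~\ref{thm:iso} would be false if the words ``at some scale'' were deleted.

\subsection{Linear systems}

Restrict a system of class $\mathcal A(d)$ to the real vectors in the span of $V$, and let $\cM$ be the closure of a nonzero orbit. Then $n=2d$, $B=3$ and $K_0=2$. Writing the initial state as $V\alpha$, we have $R\le2\sqrt{A_2}\|\alpha\|$ and $v\ge\sqrt{A_1}\,\theta_{\min}\|\alpha\|$, and we may take $L=\sqrt{A_2/A_1}\,\theta_{\max}$. With $h_0=0$, Corollary~\ref{cor:short} therefore needs only
\[
M=O\!\left(\frac{d}{\delta^2}\log\frac{d\,A_2\,\theta_{\max}}{\delta\,A_1\,\theta_{\min}}\right)
\]
delays. This count involves no frequency gap and is logarithmic in $A_2/A_1$. Theorem~\ref{thm:yr} requires at least of order $d\nu A_2/A_1$ delays, where $\nu\ge2d/\pi$.

The gain comes from using a nonlinear sensor. When that many delays are available and $\delta_0$ is small, Theorem~\ref{thm:yr} still gives the better bound for distant pairs.

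\subsection{Equilibria and the sampling interval}

Equilibria cannot simply be allowed in Theorem~\ref{thm:iso}. If the linearization on the tangent space at an equilibrium is a multiple of the identity, then $DF$ has rank at most one on that space, for every $h$, $T_s$ and $M$.

A restriction on $T_s$ is also needed. For a tangent vector $\xi$ at $x$, put $\xi_1=D\phi_{-T_s}(x)\xi$. The vectors $F(x)$ and $F(x_1)$ share $M-1$ entries, so
\[
\|DF(x_1)\xi_1\|^2\le\|DF(x)\xi\|^2+\big(D(h\circ\phi_{-MT_s})(x)\xi\big)^2 .
\]
Every tangent two-plane contains a unit vector for which the last term vanishes. Conditioning $\delta$ is therefore impossible at every scale if $D\phi_{-T_s}$ stretches all vectors of some tangent two-plane by more than $\sqrt{(1+\delta)/(1-\delta)}$.

\section{Conclusion}

Stable delay embeddings with non-asymptotic bounds exist for every smooth flow that has no equilibrium on its attractor. For geodesic distances and short Euclidean distances, the conditioning can be made arbitrarily good, and on a manifold $2d+1$ delays are enough. For long Euclidean distances a plateau remains, and its worst-case distortion is $n\Gamma$ up to a logarithm.

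Unlike Theorem~\ref{thm:yr}, these results require freedom to perturb the sensor and to choose the sampling interval, and the quantitative ones are probabilistic. We have not closed the logarithmic gap in the distortion. We also do not know the best scale attainable with exactly $2d+1$ delays.

\appendices
\section{Proofs of the Embedding Theorems}

\subsection{Notation and preliminaries}

\subsubsection{Short orbit segments}
Since $\frac{d}{dt}\Psi(\phi_tx)=D\Psi(\phi_tx)\Psi(\phi_tx)$, we have $\|\Psi(\phi_tx)-\Psi(x)\|\le(e^{L|t|}-1)\|\Psi(x)\|$. Integration gives
\begin{equation}
\|\phi_tx-\phi_{t'}x\|\ge\tfrac12v\,|t-t'|\qquad\text{for }x\in\cM,\ \ |t|,|t'|\le\tfrac1{4L}. \label{eq:speed}
\end{equation}
In particular, when $v>0$ every periodic orbit in $\cM$ has period greater than $1/(4L)$.

\subsubsection{Probabilistic tools}
The Lov\'asz Local Lemma~\cite{as} concerns finitely many events, each of probability at most $p$ and each mutually independent of all but at most $k$ of the others. If $ep(k+1)\le1$, then with positive probability none of them occurs.

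For a random vector $X$, write $\|X\|_*=(\E\|X\|^2)^{1/2}$. If $X$ is Gaussian with any mean and with covariance $\Sigma$, then
\begin{equation}
\Pr\Big\{\big|\,\|X\|-\|X\|_*\big|>(1+t)\|\Sigma\|^{1/2}\Big\}\le2e^{-t^2/2}. \label{eq:conc}
\end{equation}
This follows from Gaussian concentration about $\E\|X\|$ and the Poincar\'e inequality $\operatorname{Var}\|X\|\le\|\Sigma\|$; see~\cite{blm}. Note also that $\|\Sigma\|^{1/2}\le\|X\|_*$.

\subsubsection{Decomposition of the metric}
On a manifold $\cM$, a \emph{flow box} is a chart with coordinates $(y,t)$ in the product of an open $(d-1)$-ball and an interval about $0$, in which $\Psi=\partial_t$. If $v>0$, every point lies in a flow box. The next lemma is Nash's decomposition~\cite{nash} in such charts.

\begin{lemma}\label{lem:decomp}
Under the hypotheses of Theorem~\ref{thm:iso}, there are flow boxes $U_1,\dots,U_J$, smooth functions $\alpha_m$ with compact support in $U_m$, and functions $\varphi_m$ that are linear in the coordinates of $U_m$, such that
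\[
\|\xi\|^2=\sum_{m=1}^J\alpha_m(x)^2\big(D\varphi_m(x)\xi\big)^2\qquad\text{for all }x\in\cM,\ \xi\in T_x\cM .
\]
\end{lemma}

\begin{proof}
The squares $z_i^2$ and $(z_i+z_k)^2$, $i<k$, form a basis of the quadratic forms on $\reals^d$, and their sum is positive definite. By a linear change of variables, every positive definite form is therefore the sum of a basis consisting of squares of linear forms. Apply this to the metric at one point of a flow box. Near that point, the coefficients of the metric in this fixed basis are smooth and positive, so they have smooth square roots. Now combine finitely many such neighborhoods, using smooth cutoffs whose squares sum to one.
\end{proof}

\subsection{General proof approach}

For Theorem~\ref{thm:iso}, we build a nearly isometric map $G:\cM\to\reals^M$ on whose derivative one time step acts almost as a shift of coordinates. The delay map of the first coordinate of $G$ then has almost the same derivative as $G$. There are three steps.
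\begin{enumerate}
\item We construct a field of linear isometries $T_x\cM\to\reals^M$ with the shift property. It need not be the derivative of a map. This step uses $M\ge2d+1$.
\item Starting from a small multiple of this field, we add Nash spirals while keeping the shift property. The sum of the spirals is $G$.
\item We discard the initial field, read off the sensor, and make the delay map one-to-one.
\end{enumerate}
For Theorem~\ref{thm:stable}, we bound the correlations between the entries of $F(x)-F(y)$. We then apply \eqref{eq:conc} on a net of pairs and pass to all pairs by chaining.

\subsection{Proof of Theorem~\ref{thm:iso}}\label{sec:pf_iso}

Write $T=T_s$ and $\eta=\delta/20$. We take $T$ small. Constants in $O(\cdot)$ may depend on the system, $M$ and $\eta$, but not on $T$ or on the frequencies $\lambda$ chosen below.

Number the coordinates of $\reals^M$ from zero, and define
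\[
\sigma(z_0,\dots,z_{M-1})=(z_1,\dots,z_{M-1},(-1)^{M-1}z_0).
\]
This map is orthogonal with determinant one, so $\sigma=e^{\Omega}$ for a real skew-symmetric matrix $\Omega$. It satisfies $[\sigma^kz]_0=z_k$ for $0\le k<M$.

We work on $\cM\times\reals$, with points $(x,\tau)$ and the vector field
\[
Y=T\Psi+\partial_\tau .
\]
A vector or matrix function $\Xi$ on this space, which may depend on $T$, is called
\begin{itemize}
\item \emph{twisted} if $\Xi(x,\tau+1)=\sigma\,\Xi(x,\tau)$;
\item \emph{slow} if it is smooth, $\Xi=O(1)$ and $Y\Xi=O(\sqrt T)$, where $Y$ acts entrywise.
\end{itemize}
No bound is placed on derivatives in other directions. Fixed smooth functions of $x$ are slow. So are sums and products of slow functions, and fixed smooth functions of a slow function whose values stay in a fixed compact subset of their domain. Let $\Pi(x)$ be the orthogonal projection of $\reals^N$ onto $T_x\cM$.

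\medskip\noindent\emph{Step 1: the initial field.}

\begin{lemma}\label{lem:frame}
For all small $T$ there is a slow twisted $\Xi:\cM\times\reals\to\reals^{M\times N}$ with $\Xi^T\Xi=\Pi$.
\end{lemma}

\begin{proof}
Put $r=\sqrt T$, and let $\{p_i\}$ be a maximal $r$-separated subset of $\cM$. Every ball of radius $6r$ contains $O(1)$ of these points. Fix a smooth $f:\reals^N\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. With $b=\Psi/\|\Psi\|^2$, set
\[
f_i(x)=f\Big(\frac{x-p_i}{r}\Big),\qquad
\tau_i(x,\tau)=\tau-\frac{\langle x-p_i,\,b(p_i)\rangle}{T}.
\]
Then $Yf_i=O(T/r)=O(r)$. On the support of $f_i$ we also have $Y\tau_i=1-\langle\Psi(x),b(p_i)\rangle=O(r)$. Hence
\[
\Xi'(x,\tau)=\sum_if_i(x)\,e^{\tau_i\Omega}Z_i\,\Pi(x)
\]
is slow and twisted for any matrices $Z_i$ in the Frobenius unit ball of $\reals^{M\times N}$. Choose the $Z_i$ independently and uniformly in that ball.

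For $0<\rho<1$, let $E_i$ be the event that $\|\Xi'(x,\tau)\xi\|<\rho$ for some $x\in\cM$ with $\|x-p_i\|\le r$, some $\tau$, and some unit $\xi\in T_x\cM$. This event involves only those $Z_k$ with $\|p_k-p_i\|\le3r$. It is therefore mutually independent of all but $O(1)$ of the other events.

To estimate its probability, use $\tau_i$ as a variable in place of $\tau$. Since $\Xi'$ is twisted, we may restrict to $\tau_i\in[0,1]$. For each relevant $k$, the difference $\tau_k-\tau_i$ is an affine function of $x$ alone, with gradient
\[
\big(b(p_i)-b(p_k)\big)/T=O(r/T)=O(1/r).
\]
Thus $\Xi'\xi$ is an $O(1)$-Lipschitz function of the triple $(x/r,\tau_i,\xi)$. The three entries have $d$, $1$ and $d-1$ degrees of freedom, and the set of triples has a $\rho$-net of size $O(\rho^{-2d})$.

At each point of the net we have $f_i(x)=1$. The vector $Z_i\xi$ has a density on $\reals^M$ bounded by a constant, and $e^{\tau_i\Omega}$ is orthogonal. Conditioning on the other $Z_k$, the probability that $\Xi'\xi$ lies in a given ball of radius $O(\rho)$ is therefore $O(\rho^M)$. It follows that
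\[
\Pr(E_i)=O(\rho^{M-2d})=O(\rho).
\]

For a small constant $\rho$ independent of $T$, the Local Lemma gives matrices $Z_i$ for which no $E_i$ occurs. The balls of radius $r$ about the $p_i$ cover $\cM$, so $\|\Xi'\xi\|\ge\rho\|\xi\|$ for all tangent vectors. The matrix $S=\Xi'^T\Xi'+I-\Pi$ is then slow, $1$-periodic in $\tau$ and uniformly positive definite, and it commutes with $\Pi$. Take $\Xi=\Xi'S^{-1/2}$.
\end{proof}

\noindent\emph{Step 2: adding the spirals.}
Put $\Xi_0=\eta\,\Xi$. For $m=1,\dots,J$ we construct a slow twisted $\Xi_m=\Xi_m\Pi$ and a smooth map $G_m:\cM\to\reals^M$ such that, for unit tangent vectors $\xi$,
\begin{align}
\|\Xi_m\xi\|^2&=\|\Xi_{m-1}\xi\|^2+\alpha_m^2\,(D\varphi_m\,\xi)^2, \label{eq:add}\\
DG_m(x)\xi&=(\Xi_m-\Xi_{m-1})(x,0)\,\xi+O(\sqrt T). \label{eq:prim}
\end{align}
In addition, $\sup\|G_m\|$ can be made as small as we wish.

Suppose that $\Xi_{m-1}$ has been constructed. By \eqref{eq:add}, $\|\Xi_{m-1}\xi\|\ge\eta\|\xi\|$ for tangent $\xi$. The orthogonal projection onto the complement of its range,
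\[
P=I-\Xi_{m-1}\big(\Xi_{m-1}^T\Xi_{m-1}+I-\Pi\big)^{-1}\Xi_{m-1}^T,
\]
is therefore slow. It has rank $M-d\ge2$ and satisfies $P(x,\tau+1)=\sigma P(x,\tau)\sigma^{-1}$.

We claim that on $U_m\times\reals$ there are slow, twisted, orthonormal vector functions $\beta,\gamma$ with values in the range of $P$. First consider the slice $t=0$ of the flow box. There $e^{-\tau\Omega}Pe^{\tau\Omega}$ is $1$-periodic in $\tau$, so its range is a vector bundle over the product of a ball and a circle. The orthogonal complement of this bundle is trivial, since $e^{-\tau\Omega}\Xi_{m-1}$ maps the coordinate vector fields to a periodic frame for it. The bundle is thus orientable. Its base is homotopy equivalent to a circle, so it is trivial. Choose two smooth orthonormal sections and multiply them by $e^{\tau\Omega}$. This defines twisted $\beta,\gamma$ on the slice.

Every integral curve of $Y$ in $U_m\times\reals$ meets the slice exactly once. Extend $\beta$ and $\gamma$ along these curves by Kato's equation
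\[
Y\beta=Q\beta,\qquad Y\gamma=Q\gamma,\qquad Q=(YP)P-P(YP).
\]
The solutions are smooth, and they stay orthonormal because $Q$ is skew-symmetric. Differentiating $P^2=P$ gives $YP=QP-PQ$. Hence $P\beta$ solves the same equation as $\beta$ with the same initial value, so $P\beta=\beta$, and likewise $P\gamma=\gamma$. Uniqueness of solutions also shows that $\beta$ and $\gamma$ remain twisted. They are slow because $Q=O(\sqrt T)$. This proves the claim.

The number $c_m=D\varphi_m\Psi$ is constant on $U_m$, since $\varphi_m$ is linear in the flow box coordinates. Take $\lambda>0$ with $\lambda c_mT\in2\pi\mathbb Z$. Such $\lambda$ can be arbitrarily large. Set
\[
\psi=\lambda\big(\varphi_m(x)-c_mT\tau\big),\qquad w=\beta\cos\psi+\gamma\sin\psi .
\]
We have $Y\psi=0$, and $\psi$ changes by a multiple of $2\pi$ when $\tau$ increases by one. So $w$ is a twisted unit vector in the range of $P$, and it is slow with constants that do not depend on $\lambda$. With $\nabla\varphi_m$ denoting the tangential gradient, define
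\[
\Xi_m=\Xi_{m-1}+\alpha_m\,w\,(\nabla\varphi_m)^T,\qquad
G_m=\frac{\alpha_m}{\lambda}\big(\beta\sin\psi-\gamma\cos\psi\big)\Big|_{\tau=0},
\]
where the new terms are extended by zero outside $U_m$.

The field $\Xi_m$ is slow and twisted. Equation \eqref{eq:add} holds because $w$ is orthogonal to the range of $\Xi_{m-1}$. In $DG_m$, differentiating the phase produces $\alpha_mw\,D\varphi_m$. The remaining terms are $1/\lambda$ times quantities that, for fixed $T$, are bounded independently of $\lambda$. A large enough $\lambda$ therefore gives \eqref{eq:prim} and makes $\sup\|G_m\|$ as small as desired. This completes the induction.

\medskip\noindent\emph{Step 3: the observation function.}
Put $\Xi_*=\Xi_J-\Xi_0$ and $G=\sum_mG_m$, and let $h_1$ be coordinate zero of $G$, extended smoothly to $\reals^N$. Let $\xi$ be a unit tangent vector at $x$. Lemma~\ref{lem:decomp} and \eqref{eq:add} give $\|\Xi_J\xi\|^2=1+\eta^2$, so
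\[
\big|\,\|\Xi_*\xi\|-1\big|\le2\eta .
\]
For $0\le k<M$ we have $D\phi_{-kT}(x)\xi=\xi+O(T)$, and the flow of $Y$ carries $(x_k,0)$ to $(x,k)$ in time $k$. Using \eqref{eq:prim}, then slowness, then the twist, we obtain
\begin{align*}
D(h_1\circ\phi_{-kT})(x)\xi
&=[\Xi_*(x_k,0)\xi]_0+O(\sqrt T)\\
&=[\Xi_*(x,k)\xi]_0+O(\sqrt T)
=[\Xi_*(x,0)\xi]_k+O(\sqrt T).
\end{align*}
Thus $DF_{h_1}(x)\xi=\Xi_*(x,0)\xi+O(\sqrt T)$. Choose $T_0\le1/(8LM)$ so small that $\big|\,\|DF_{h_1}\xi\|-1\big|\le3\eta$ whenever $T<T_0$. This choice does not depend on how small $\sup_{\cM}|h_1|$ is required to be.

Given $T<T_0$, $h_0$ and $\zeta$, take $\Lambda>0$ with $\|DF_{h_0}\|\le\eta\Lambda$ on $\cM$. Carry out the construction so that $\Lambda\sup_{\cM}|h_1|<\zeta$. By \eqref{eq:speed}, Theorem~\ref{thm:takens} applies. It gives a small perturbation $h$ of $h_0+\Lambda h_1$ such that $F_h$ is one-to-one, $\sup_{\cM}|h-h_0|<\zeta$, and
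\[
\big|\Lambda^{-1}\|DF_h\,\xi\|-1\big|\le5\eta
\]
for all unit tangent vectors. By compactness, $\|F_h(x)-F_h(y)\|/(\Lambda\|x-y\|)$ is within $6\eta$ of one for all sufficiently close pairs. Since $6\eta=0.3\,\delta$, these pairs satisfy \eqref{eq:stable} with $C=\Lambda^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:stable}}\label{sec:pf_stable}

The following lemma supplies the stable rank bound.

\begin{lemma}\label{lem:corr}
For distinct $x,y\in\cM$, the covariance matrix of the variables
\[
w_k=\frac{g(x_k)-g(y_k)}{\varrho_\ell(\|x_k-y_k\|)},\qquad 0\le k<M,
\]
has norm at most $20\mu$.
\end{lemma}

\begin{proof}
Rescale so that $\ell=1$. Call $k$ \emph{far} if $\|x_k-y_k\|>1$, and \emph{near} otherwise. The norm of a positive semidefinite matrix is at most the sum of the norms of two complementary diagonal blocks, so we treat the two classes separately.

The covariance matrices of $(g(x_k))_k$ and $(g(y_k))_k$ have absolute row sums at most $\mu$, and hence norms at most $\mu$. By \eqref{eq:rho}, the far block has norm at most $4\mu/0.88^2$.

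For near $k$, the variable $w_k$ is an average of unit directional derivatives of $g$ over the segment $[x_k,y_k]$, multiplied by a factor of at most $1/0.88$. For unit vectors $u,u'$ and $s=\|z-z'\|$,
\[
\big|\E\,\partial_ug(z)\,\partial_{u'}g(z')\big|
=\big|\langle u,u'\rangle-\langle z-z',u\rangle\langle z-z',u'\rangle\big|\,e^{-s^2/2}
\le4e^{-s^2/4}.
\]
If $z$ and $z'$ lie on the segments of near indices $k$ and $l$, then $\|x_k-x_l\|^2\le(s+2)^2\le2s^2+8$. Therefore
\[
|\E\,w_kw_l|\le\frac{4e}{0.88^2}\exp\big(-\|x_k-x_l\|^2/8\big),
\]
and the near block has norm at most $4e\mu/0.88^2$. Finally, $4(1+e)/0.88^2<20$.
\end{proof}

\noindent\emph{One pair.}
For a pair $p=(x,y)$ of distinct points, put
\[
u=\frac{x-y}{\|x-y\|},\qquad X_p=\frac{F_h(x)-F_h(y)}{\|x-y\|}.
\]
The vector $X_p$ is Gaussian, and we denote its covariance by $\Sigma_p$. The monotonicity properties of $\varrho_\ell$ give $a_1\varrho^2\le\varrho_\ell(\|x_k-y_k\|)^2\le a_2\varrho^2$. Hence
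\[
\Delta_0^2+a_1M\varrho^2\le\|x-y\|^2\,\|X_p\|_*^2\le\Delta_0^2+a_2M\varrho^2 .
\]
To prove \eqref{eq:main}, it is therefore enough to show that
\begin{equation}
\big|\,\|X_p\|-\|X_p\|_*\big|\le\tfrac{\epsilon}{3}\|X_p\|_*\qquad\text{for all }p. \label{eq:goal}
\end{equation}
Lemma~\ref{lem:corr} and \eqref{eq:rho} give
\begin{equation}
\|\Sigma_p\|\le\frac{\|X_p\|_*^2}{S},\quad\text{where } S=\frac{a_1M}{20a_2\mu},
\qquad\text{and}\qquad \|X_p\|_*\ge\frac{\sqrt M\,\ell}{2KR}. \label{eq:rank}
\end{equation}

\noindent\emph{Dependence on the pair.}
Give the set of pairs the metric
\[
\operatorname{dist}(p,p')=\max\big\{\|x-x'\|/R,\ \|y-y'\|/R,\ \|u-u'\|\big\}.
\]
By the complexity assumption, it has an $\eta$-net of size at most $(2B/\eta)^{3n}$ for each $\eta\le1$.

Regard $h$ as a map from $\reals^N$ to the Hilbert space of square-integrable random variables. Its first derivative has norm at most $1+H$. Its second derivative has norm at most $H/R+\sqrt3/\ell\le2(1+H)/\ell$. On the convex hull of $\cM$, the corresponding bounds for $h\circ\phi_{-kT_s}$ are $(1+H)K$ and $3(1+H)K^2/\ell$. Entry $k$ of $X_p$ equals
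\[
\int_0^1D(h\circ\phi_{-kT_s})\big(y+s(x-y)\big)\,u\,ds .
\]
It follows that
\begin{equation}
\|X_p-X_{p'}\|_*\le\Lambda\operatorname{dist}(p,p'),\qquad \Lambda=4\sqrt M(1+H)K^2R/\ell . \label{eq:lip}
\end{equation}

\noindent\emph{Chaining.}
Set
\[
t=\frac{\epsilon\sqrt S}{12},\qquad \eta=\frac{\epsilon\,\ell}{156KR\Lambda}.
\]
Condition \eqref{eq:M} implies $1/\epsilon\le\sqrt M$. So $\log(2B/\eta)$ is at most an absolute multiple of the logarithm in \eqref{eq:M}. For large enough $c$ we then have $t^2\ge12n\log(2B/\eta)\ge12$. For $i\ge0$, choose a $2^{-i}\eta$-net $\mathcal N_i$ of size at most
\[
(2B/\eta)^{3n(i+1)}\le e^{(i+1)t^2/4}.
\]

By \eqref{eq:conc} and \eqref{eq:rank}, outside an event of probability $2e^{-t^2/4}$ every $q\in\mathcal N_0$ satisfies
\[
\big|\,\|X_q\|-\|X_q\|_*\big|\le\frac{2t}{\sqrt S}\|X_q\|_*=\frac\epsilon6\|X_q\|_* .
\]
For $i\ge1$, link each $p\in\mathcal N_i$ to a nearest point $p'\in\mathcal N_{i-1}$. Apply \eqref{eq:conc} to $X_p-X_{p'}$ with $(i+1)t$ in place of $t$, and use \eqref{eq:lip}. All links satisfy
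\[
\|X_p-X_{p'}\|\le\big(2+(i+1)t\big)\Lambda\,2^{1-i}\eta,
\]
outside an event of probability at most $\sum_{i\ge1}2e^{-3(i+1)t^2/4}\le e^{-t^2/4}$.

Assume that neither exceptional event occurs. Following the links from any $p\in\bigcup_i\mathcal N_i$ leads to some $q\in\mathcal N_0$ with
\[
\|X_p-X_q\|\le(4+6t)\Lambda\eta\le10\sqrt M\Lambda\eta,\qquad \|X_p-X_q\|_*\le2\Lambda\eta .
\]
Consequently,
\[
\big|\,\|X_p\|-\|X_p\|_*\big|\le\frac\epsilon6\|X_p\|_*+13\sqrt M\Lambda\eta\le\frac\epsilon3\|X_p\|_*,
\]
where the last step uses \eqref{eq:rank} and the choice of $\eta$. The union of the nets is dense, so continuity gives \eqref{eq:goal}. The failure probability is at most $3e^{-t^2/4}$, which has the stated form. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:short}}\label{sec:pf_cor}

The window has length at most $MT_s=\delta/(8L)$. Gr\"onwall's inequality gives $a_1\ge e^{-\delta/4}$ and $a_2\le e^{\delta/4}$. For $|t|\le MT_s$ it also gives $\|D\phi_t\|\le e^{L|t|}\le2$ and $\|D^2\phi_t\|\le L'|t|e^{2L|t|}\le L'/L$. We may therefore take $K=K_0$.

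Since $\ell=vT_s/2$, inequality \eqref{eq:speed} gives $\|x_k-x_l\|\ge|k-l|\,\ell$. Hence $\mu\le\sum_{m\in\mathbb Z}e^{-m^2/8}<7$. Moreover $R/\ell=16M\Gamma/\delta\ge1$. With $\epsilon=\delta/2$, condition \eqref{eq:M} thus follows from
\[
M\ge \frac{56\,c\,n}{\delta^2}\log\frac{16BK_0(1+H)M^2\Gamma}{\delta},
\]
and this holds for all $M$ in the stated range when $c'$ is large enough.

We have $(1+\delta/2)e^{\delta/4}\le1+\delta$ and $(1-\delta/2)e^{-\delta/4}\ge1-\delta$, so \eqref{eq:main} gives (b). For general $h_0$, we have $0\le\Delta_0^2\le a_2MH^2\|x-y\|^2$. Together with \eqref{eq:rho}, this yields
\[
(1-\delta)M\Big(\frac{0.88\,\ell}{R}\Big)^2\le\frac{\|F(x)-F(y)\|^2}{\|x-y\|^2}\le(1+\delta)M(1+H)^2 .
\]
Therefore $\chi(F)\le2(1+H)R/\ell$, which is (a). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf_lower}

Write points of $\reals^n$ as $(z,y)\in\reals^2\times\reals^{n-2}$. Let the flow rotate $z$ at unit angular speed and keep $y$ fixed. Put
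\[
\cM=\{\|z\|=1,\ \|y\|=b\},\qquad b=\sqrt{\Gamma^2/4-1}.
\]
Then $L=v=1$, $L'=0$ and $R=\Gamma$. Since $\Gamma\ge5$, we have $b\ge5\Gamma/12>2$. Let $q=\lfloor n/2\rfloor-1$, so that $q\ge n/5$ and $1\le2q-1\le n-3$.

Let $\beta$ be the Lipschitz constant of $F$ on $\cM$. We claim that
\begin{equation}
\|F(x)-F(x')\|\le2\beta/q\quad\text{for some }x,x'\in\cM\text{ with }\|x-x'\|=2b. \label{eq:collapse}
\end{equation}
The signal $s_x(t)=h(\phi_tx)$ has period $2\pi$. Write $\langle\cdot\rangle$ for the mean over a period. Each entry of $F(\phi_tx)$ is a translate of $s_x$, so
\[
\big\langle\|F(\phi_tx)-F(\phi_tx')\|^2\big\rangle=M\big\langle(s_x-s_{x'})^2\big\rangle,\qquad
M\langle\dot s_x^2\rangle=\Big\langle\big\|\tfrac{d}{dt}F(\phi_tx)\big\|^2\Big\rangle\le\beta^2 .
\]
Fix $z$. The Fourier coefficients of $s_{(z,y)}$ of order less than $q$ consist of $2q-1\le n-3$ real numbers. They depend continuously on $y$, which ranges over a sphere of dimension $n-3$. By the Borsuk--Ulam theorem, they coincide at some pair $x=(z,y)$ and $x'=(z,-y)$. Parseval's identity then gives
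\[
M\big\langle(s_x-s_{x'})^2\big\rangle\le\frac{M}{q^2}\big\langle(\dot s_x-\dot s_{x'})^2\big\rangle\le\frac{4\beta^2}{q^2}.
\]
The flow preserves distances, so \eqref{eq:collapse} holds for $(\phi_tx,\phi_tx')$ at some time $t$. It follows that $\chi(F)\ge qb\ge n\Gamma/12$, with the convention that $\chi(F)=\infty$ when $F$ is not one-to-one.

Now assume \eqref{eq:kernel} with $\delta\le1/2$. Then $\beta^2\le3C/2$, so \eqref{eq:collapse} gives $\varrho_\ell(2b)\le2\sqrt3/q$. By \eqref{eq:rho}, $\min\{2b,\ell\}\le4/q$. Since $2b>4$, we conclude that $\ell\le4/q\le20/n$.

Finally, fix $z$ and take a maximal $\ell$-separated subset of the sphere $\|y\|=b$. The balls of radius $\ell$ about its points project to a cover of an $(n-3)$-dimensional ball of radius $b$. The subset therefore has at least $(b/\ell)^{n-3}\ge(n\Gamma/48)^{n-3}$ points. By \eqref{eq:rho} and \eqref{eq:kernel}, the distances between their images are positive and agree to within a factor $\sqrt6/0.88<3$. A comparison of volumes shows that such a set in $\reals^M$ has at most $7^M$ points. This gives the bound on $M$. \hfill$\square$

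\end{document}
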